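# The Accuracy–Stability Frontier of Metric-Space Regression and the Number of Outputs Needed to Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** When nearby inputs carry distant targets, no regressor is both accurate and stable. We prove a converse: for set-valued regressors, such conflicts between pairs of samples are the only obstruction. For any finite dataset with inputs in a pseudo-metric space and targets in a geodesic space, one assignment problem yields a number $\mathcal K(L)$ such that the least empirical error $\mathcal F(L)$ of an $L$-Lipschitz set-valued regressor satisfies
$$\tfrac12\mathcal K(L)\le \mathcal F(L)\le 6\,\mathcal K(L/8).$$
The constant $8$ is optimal. We then determine how many outputs per input are needed to reach error $O(\mathcal K(L))$. For data of doubling dimension $D$ and $k\ge2$ outputs on average, a Lipschitz constant of order $(1+D/\log k)L$ suffices. This order is necessary even for normed target spaces. With one output, the optimal factor is of order $D$ for normed targets and $\sqrt D$ for Euclidean targets, and it is unbounded for the circle. The bounds on $\mathcal F$ transfer to the data-generating distribution with a sampling error that depends only on the inputs.

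## 1 Introduction

We consider the prediction of a target $y\in\mathcal Y$ from an input $x\in\mathcal X$, given a dataset $\mathcal D_M=\{(y_m,x_m)\}_{m=1}^M$. A **regressor** is a map $\phi:\mathcal X\rightrightarrows\mathcal Y$ with nonempty compact values. For $p\in[1,\infty)$, its **empirical error** is
$$\mathcal L(\mathcal D_M,\phi,p)=\Big(\frac1M\sum_{m=1}^M d_{\mathcal Y}^H(\{y_m\},\phi(x_m))^p\Big)^{1/p},$$
where $d^H_{\mathcal Y}$ is the Hausdorff distance. This loss charges the worst output in $\phi(x_m)$, so adding outputs never lowers it. We call $\phi$ **$L$-stable** if $d^H_{\mathcal Y}(\phi(x),\phi(x'))\le L\,d_{\mathcal X}(x,x')$ for all $x,x'\in\mathcal X$, including inputs outside the dataset.

**Definition 1.1 (Accuracy–stability frontier).** For $L>0$, let
$$\mathcal F(L):=\inf\{\mathcal L(\mathcal D_M,\phi,p):\phi\text{ is }L\text{-stable}\}.$$

Gottschling, Gawlikowski and Caprio [1] bound the best achievable error on an auxiliary dataset by an average of pairwise target distances, the *average kernel size*. They leave the frontier at a prescribed Lipschitz constant as a direction for future work. Here we determine it up to universal constants.

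### 1.1 Challenges

**(i) Lower bounds without a converse.** The trade-offs in [1, 2] show that conflicting pairs force error or instability. They do not exclude further obstructions from larger groups of samples, from the dimension, or from the topology of $\mathcal Y$.

**(ii) Bounds for the observed data.** The auxiliary dataset in [1] depends on chosen thresholds, and the resulting bounds can become vacuous when transferred to $\mathcal D_M$.

**(iii) Finitely many outputs.** Ensembles and generative models return finite lists. It matters how long a list must be to do as well as an arbitrary prediction set.

### 1.2 Contributions

We *characterize the frontier on the observed dataset* by a computable quantity $\mathcal K(L)$, with the optimal loss in the Lipschitz constant (Theorem 2.5).

We prove a *sharp trade-off between stability and the number of outputs* (Theorems 2.6 and 2.7), and deduce the optimal orders for single-valued regressors (Proposition 2.9). Table 1 collects these results.

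We *transfer the characterization to the distribution*, without a complexity assumption on the targets (Proposition 2.10).

| Outputs per input | Target spaces | Optimal factor $s$ |
|---|---|---|
| any compact set | geodesic | exactly $8$ |
| $k\ge2$ on average | geodesic, or normed | $\Theta(1+D/\log k)$ |
| one | normed | $\Theta(D)$ |
| one | Euclidean | $\Theta(\sqrt D)$ |
| one | the circle | unbounded |

*Table 1. The least $s$ such that, on every dataset of dimension at most $D$, some $sL$-stable regressor has error at most $A\,\mathcal K(L)$. Here $A\ge81$ is fixed.*

### 1.3 Relation to previous work

**Matchings and Lipschitz learning.** Matchings of violated pairs are a standard measure of distance to monotonicity and related properties of real functions [3]. Vertex covers and optimal transport play this role in metric and adversarial classification [4, 5]. Real-valued Lipschitz regression on metric spaces is studied, for example, in [6]. Our duality step is of this familiar type. For general targets, the difficulty is to turn the dual solution into a regressor.

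**Set-valued extension.** Following Isbell and Lindenstrauss, Przesławski and Yost [7] proved that Lipschitz maps into the bounded closed convex subsets of a Banach space extend with loss $8$. Kovalev [8] found the sharp constant $2e$, using trees for the lower bound. The extension step in Theorem 2.5 is a counterpart for geodesic spaces, where convex combinations are unavailable. A related idea appears in the pursuit strategy of Abel et al. [9]. The constant $8$ also arises in Steiner point removal for trees [10].

Kovalev [11] extends maps with at most $k$ values with loss $O(k)$, provided $\mathcal Y$ is itself an absolute Lipschitz retract. Here the samples have single targets, $\mathcal Y$ need not be a retract, and the loss decreases with $k$.

**Single-valued extension.** For noiseless data, the $O(D)$ bound in Table 1 is due to Lee and Naor [12], and the Euclidean bound with $D=\log_2M$ to Johnson and Lindenstrauss [13]. Related lower bounds were proved by Naor and Rabani [14] and Naor [15]. The norm in our lower bound is modeled on those constructions. We include the single-valued rows to complete the comparison.

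**Positioning of the present work.** To our knowledge, the first two rows of Table 1 are new. The proof of the second uses the exponential random shifts of [16] for the upper bound and hypercontractivity [17] for the lower bound.

### 1.4 Outline

Section 2 states the results and Section 3 specializes them. Sections 4–6 discuss their meaning and limits. All proofs are in Section 7.

## 2 Main results

### 2.1 Problem formulation

**Assumption 2.1 (Spaces).** $(\mathcal X,d_{\mathcal X})$ is a pseudo-metric space. $(\mathcal Y,d_{\mathcal Y})$ is a geodesic metric space whose closed bounded sets are compact.

This assumption holds throughout. The exponent $p$ is fixed, and $C,c>0$ denote absolute constants that may change between occurrences.

**Definition 2.2 (Stable kernel size).** The *conflict* between samples $i$ and $j$ at level $L$ is
$$c_{ij}:=\big(d_{\mathcal Y}(y_i,y_j)-L\,d_{\mathcal X}(x_i,x_j)\big)_+.$$
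With $\pi$ ranging over the permutations of $\{1,\dots,M\}$, the *stable kernel size* is
$$\mathcal K(L)=\mathcal K(\mathcal D_M,L):=\max_\pi\Big(\frac1M\sum_{m=1}^M c_{m\pi(m)}^p\Big)^{1/p}.$$

**Definition 2.3 (Near-optimal regressors).** Let $A,s\ge1$. A regressor is *$(A,s)$-optimal at level $L$* if it is $sL$-stable and $\mathcal L(\mathcal D_M,\phi,p)\le A\,\mathcal K(L)$.

**Definition 2.4 (Dimension).** Let $D\ge1$. A set has *doubling dimension at most $D$* if, for every $\delta$, each subset of diameter at most $\delta$ is a union of at most $2^D$ sets of diameter at most $\delta/2$. A dataset has *dimension at most $D$* if this holds for its set of inputs or for its set of targets.

Every dataset with $M\ge2$ has dimension at most $\log_2M$.

### 2.2 Dataset-level bounds on the frontier

**Algorithm 1 (Stable kernel size and regressor).**

1. Solve the maximum-weight assignment problem with weights $c_{ij}^p$. Its value is $M\mathcal K(L)^p$.
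2. Take an optimal dual solution: $\alpha_i+\alpha'_j\ge c_{ij}^p$ for all $i,j$, and $\sum_i(\alpha_i+\alpha_i')=M\mathcal K(L)^p$.
3. Set $r_i:=((\alpha_i+\alpha'_i)/2)^{1/p}$, $\ \rho_i(x):=r_i+L\,d_{\mathcal X}(x,x_i)$ and $\rho(x):=\min_i\rho_i(x)$.
4. Return $\mathcal K(L)$ and
$$\Phi(x):=\bigcup_{i=1}^M\{z\in\mathcal Y:d_{\mathcal Y}(z,y_i)\le 6\rho(x)-2\rho_i(x)\}.$$

The dual solution exists by Egerváry's theorem. The Hungarian method finds it in $O(M^3)$ operations [18].

**Theorem 2.5 (Pairs determine the frontier).**

(i) *For every dataset and every $L>0$, the regressor $\Phi$ is $8L$-stable, and*
$$\tfrac12\mathcal K(L)\le\mathcal F(L),\qquad \mathcal F(8L)\le\mathcal L(\mathcal D_M,\Phi,p)\le 6\cdot2^{-1/p}\,\mathcal K(L).$$

(ii) *For every $\lambda<8$ there are a finite $\mathcal X$, a compact geodesic $\mathcal Y$ and a dataset with $\mathcal K(1)=0<\mathcal F(\lambda)$.*

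By (i), an $(A,s)$-optimal regressor has at most $2A$ times the error of any $L$-stable one. By (ii), no constant in front of $\mathcal K(L)$ can compensate for a stability factor below $8$.

### 2.3 The number of outputs

The values of $\Phi$ are typically infinite. The next two theorems determine the cost of making them finite.

**Theorem 2.6 (Few outputs suffice).** *There is an absolute constant $C$ such that the following holds for every dataset of dimension at most $D$, every $L>0$ and every $s\ge C$.*

(i) *There is a random regressor $\phi$ with*
$$\mathbb E\,|\phi(x)|\le e^{CD/s}\qquad\text{for every }x\in\mathcal X.$$
*Every realization is $(81,s)$-optimal at level $L$ and has at most $e^{CD}$ outputs at each input.*

(ii) *If $\mathcal X$ itself has doubling dimension at most $D$, there is an $(81,s)$-optimal regressor at level $L$ with $|\phi(x)|\le CD^3e^{CD/s}$ for every $x\in\mathcal X$.*

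In (i), for any prescribed input distribution, some realization has at most $e^{CD/s}$ outputs on average over that distribution.

**Theorem 2.7 (That many are necessary).** *For every $A\ge1$ and $n\in\mathbb N$ there is a dataset with $M=|\mathcal X|=2^n$ and targets in a finite-dimensional normed space such that, for all $s\ge1$, every $(A,s)$-optimal regressor at level $1$ satisfies*
$$\frac1M\sum_{m=1}^M|\phi(x_m)|\ \ge\ \frac{c}{A^2}\exp\Big(\frac{c\,n}{A^3s}\Big).$$

**Corollary 2.8 (Stability versus number of outputs).** *Fix $A\ge81$ and let $k\ge2$. Consider the least $s\ge1$ such that every dataset of dimension at most $D$ has, at every level, an $(A,s)$-optimal regressor with at most $k$ outputs on average over the dataset. Then*
$$s=\Theta\Big(1+\frac{D}{\ln k}\Big),$$
*with constants depending only on $A$. For input spaces of doubling dimension at most $D$ and $k\ge(CD)^4$, the same holds with at most $k$ outputs at every input.*

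In particular, attaining the frontier up to constant factors takes $M^{\Theta(1)}$ outputs in the worst case. Two outputs on average suffice if the Lipschitz constant may grow by a factor $O(\log M)$.

**Proposition 2.9 (Single-valued regressors).** *In (i) and (ii), let the dataset have dimension at most $D$.*

(i) *If $\mathcal Y$ is a convex subset of a normed space, a single-valued $(17,CD)$-optimal regressor exists at every level. The order $D$ is optimal for every fixed $A$.*

(ii) *If $\mathcal Y$ is Euclidean, a single-valued $(81,C\sqrt D)$-optimal regressor exists at every level. Conversely, for all $A$ and $n$ there are a dataset of size $2^n$ with targets in $\mathbb R^n$ and a level at which every $(A,s)$-optimal regressor with at most $k$ outputs per input has $s\ge cA^{-1}\sqrt{n/\ln(2k)}$.*

(iii) *If $\mathcal Y$ is the circle, then for every $M\ge3$ there are a dataset of size $M$ with planar inputs and a level at which every single-valued $(A,s)$-optimal regressor has $s\ge M/\pi$.*

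### 2.4 The distributional frontier

Let $\mathcal X$ be separable, and let $\mu$ be a Borel probability measure on $\mathcal Y\times\mathcal X$ with finite $p$-th moments. Define $\mathcal L(\mu,\phi,p)$ and $\mathcal F_\mu(L)$ by replacing the empirical mean with the expectation under $\mu$. For an i.i.d. sample $\mathcal D_{2M}$, put
$$\overline{\mathcal K}:=\big(\mathbb E\,\mathcal K(\mathcal D_{2M},L)^p\big)^{1/p},\qquad \overline W:=\Big(\mathbb E\min_\pi\frac1M\sum_{m=1}^Md_{\mathcal X}(x_{M+m},x_{\pi(m)})^p\Big)^{1/p}.$$
The matching cost $\overline W$ involves only the inputs. It tends to zero as $M\to\infty$, by Wasserstein convergence of empirical measures.

**Proposition 2.10 (From the sample to the distribution).** *Let $\Phi$ be computed by Algorithm 1 from the first $M$ samples. Then*
$$\tfrac12\overline{\mathcal K}\le\mathcal F_\mu(L),\qquad \mathcal F_\mu(8L)\le\big(\mathbb E\,\mathcal L(\mu,\Phi,p)^p\big)^{1/p}\le7\,\overline{\mathcal K}+7L\,\overline W.$$

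## 3 Applications

**The average kernel size.** On the constructed dataset of [1], shift each feasible set with at least two elements cyclically by a uniformly random nonzero amount. The expected value of $\frac1{M'}\sum_m c_{m\pi(m)}^p$, where $M'$ is the size of that dataset, is the $p$-th power of the average kernel size. Hence $\mathcal K(L)$ is at least the average kernel size at every level.

**Inverse problems.** If $x_m=Ty_m$ for a linear measurement map $T$, the conflicts are $(\|h\|-L\|Th\|)_+$ with $h=y_i-y_j$. Differences close to the kernel of $T$ are known to obstruct stable recovery [2]. Theorem 2.5 shows that, up to constants, nothing else obstructs set-valued decoders on the dataset.

**Classification.** The probability simplex with the total variation metric is geodesic. Theorem 2.5 therefore applies to classifiers that output sets of probability vectors. For one-hot targets, $c_{ij}=\mathbf 1_{\{y_i\ne y_j\}}(1-L\,d_{\mathcal X}(x_i,x_j))_+$.

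**Angles and rotations.** For targets in the circle or in $SO(3)$, the dimension $D$ is bounded. By Theorem 2.6(i), boundedly many outputs attain the frontier up to constant factors on every input space.

## 4 Discussion

Without a stability constraint, set-valued regressors have no advantage under the Hausdorff loss [1]. With one, the advantage can be arbitrarily large.

The reason is visible in the proof of Theorem 2.6. Where many samples are nearly equally relevant, a single output must interpolate between all their targets at once. A set-valued regressor can instead send a copy of an existing output along a geodesic to a new target, and withdraw the old output later. This uses only paths between pairs of targets. A larger Lipschitz constant allows later departures and earlier withdrawals, so fewer outputs are present at a typical input.

## 5 Limitations & Future Work

For Euclidean targets and intermediate $k$, the trade-off is not settled. Our lower bound has order $\sqrt{D/\ln k}$, while our upper bound has order $\min\{\sqrt D,\,1+D/\ln k\}$.

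Theorem 2.7 uses data with $\mathcal K(1)>0$ and weakens as $A$ grows. It gives no lower bound for exact Lipschitz extension. Apart from $\frac12$ and $8$, the constants are not optimized. Finally, the upper bounds are attained by explicit regressors and do not say that a given architecture attains them.

## 6 Conclusion

One assignment problem on the observed samples determines the accuracy–stability frontier of set-valued regression up to universal constants. The dimension of the data enters when the number of outputs is restricted. With $k$ outputs on average, it costs a factor of order $1+D/\ln k$ in stability.

## References

[1] N. M. Gottschling, J. Gawlikowski, M. Caprio. Deterministic bounds on accuracy and stability of metric-space regression and classification. arXiv:2610.22564, 2026.

[2] N. M. Gottschling, V. Antun, A. C. Hansen, B. Adcock. The troublesome kernel. *SIAM Review*, 2025.

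[3] P. Berman, S. Raskhodnikova, G. Yaroslavtsev. $L_p$-testing. *STOC*, 2014.

[4] L.-A. Gottlieb, A. Kontorovich, R. Krauthgamer. Efficient classification for metric data. *IEEE Trans. Inform. Theory*, 2014.

[5] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[6] R. Hong, H. Ghoukasian, A. Kratsios. A closed-form formula for consistent Lipschitz regression on metric spaces with sparse neural network realizations. arXiv:2609.03129, 2026.

[7] K. Przesławski, D. Yost. Lipschitz retracts, selectors, and extensions. *Michigan Math. J.*, 1995.

[8] L. V. Kovalev. Sharp Lipschitz retraction constants for hyperspaces of convex sets. arXiv:2612.09350, 2026.

[9] Z. Abel et al. Escaping a polygon. arXiv:2007.08965, 2020.

[10] T.-H. H. Chan, D. Xia, G. Konjevod, A. Richa. A tight lower bound for the Steiner point removal problem on trees. *APPROX*, 2006.

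[11] L. V. Kovalev. Symmetric products and finite subset spaces of absolute Lipschitz retracts. arXiv:2610.10976, 2026.

[12] J. R. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

[13] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[14] A. Naor, Y. Rabani. On Lipschitz extension from finite subsets. arXiv:1506.04398, 2015.

[15] A. Naor. Impossibility of almost extension. arXiv:2009.11373, 2020.

[16] G. L. Miller, R. Peng, A. Vladu, S. C. Xu. Improved parallel algorithms for spanners and hopsets. *SPAA*, 2015.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] A. Schrijver. *Combinatorial Optimization*, Chapter 17. Springer, 2003.

[19] N. Alon, J. Spencer. *The Probabilistic Method*, Chapter 5. Wiley, 2016.

## 7 Proofs

We use the notation of Algorithm 1. Since $c_{ii}=0$, we have $\alpha_i+\alpha_i'\ge0$, so $r_i$ is well defined. Adding the dual constraints for $(i,j)$ and $(j,i)$ gives $r_i^p+r_j^p\ge c_{ij}^p$, and hence $r_i+r_j\ge c_{ij}$. Thus, for all $i,j$ and $x$,
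$$d_{\mathcal Y}(y_i,y_j)\le r_i+r_j+L\,d_{\mathcal X}(x_i,x_j)\le\rho_i(x)+\rho_j(x).\tag{1}$$
Moreover,
$$\rho_m(x_m)=r_m,\qquad\frac1M\sum_mr_m^p=\tfrac12\mathcal K(L)^p.\tag{2}$$

### 7.1 Proof of Theorem 2.5(i)

**Step 1: Lower bound.** Let $\phi$ be $L$-stable and put $\ell_m=d^H_{\mathcal Y}(\{y_m\},\phi(x_m))$. The triangle inequality for $d^H_{\mathcal Y}$ gives $c_{ij}\le\ell_i+\ell_j$. Minkowski's inequality, applied to each permutation, gives $\mathcal K(L)\le2\mathcal L(\mathcal D_M,\phi,p)$.

**Step 2: Accuracy of $\Phi$.** Put $R_i=6\rho-2\rho_i$. If $j$ attains $\rho(x)$, then $R_j(x)=4\rho(x)\ge0$. So $\Phi(x)$ is nonempty, and it is compact by Assumption 2.1. If $d_{\mathcal Y}(z,y_i)\le R_i(x)$, then (1) gives, for every $m$,
$$d_{\mathcal Y}(z,y_m)\le6\rho(x)-\rho_i(x)+\rho_m(x)\le6\rho_m(x).\tag{3}$$
Taking $x=x_m$ and using (2) proves the error bound.

**Step 3: Stability of $\Phi$.** Each $R_i$ is $8L$-Lipschitz. In a geodesic space, the distance from $z$ to the closed ball of radius $R\ge0$ about $y$ is $(d_{\mathcal Y}(z,y)-R)_+$.

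Let $d_{\mathcal Y}(z,y_i)\le R_i(x)$ and $x'\in\mathcal X$. If $R_i(x')\ge0$, then $z$ is within $(R_i(x)-R_i(x'))_+$ of $\Phi(x')$. Otherwise, let $j$ attain $\rho(x')$. By (1),
$$d_{\mathcal Y}(z,y_j)-R_j(x')\le R_i(x)+\rho_i(x')-3\rho(x')=R_i(x)-\tfrac12R_i(x')\le R_i(x)-R_i(x').$$
In both cases $z$ is within $8L\,d_{\mathcal X}(x,x')$ of $\Phi(x')$. Exchanging $x$ and $x'$ completes the proof. ∎

### 7.2 Proof of Theorem 2.5(ii)

We may assume $1\le\lambda<8$. Let $\mathcal X$ be the vertex set of the complete ternary tree of depth $n$, with the graph metric. Let $\mathcal Y$ be the metric graph whose vertices are the leaves, any two leaves $u,v$ being joined by an edge of length $d_{\mathcal X}(u,v)$. Then $d_{\mathcal Y}=d_{\mathcal X}$ on leaves. The dataset consisting of the pairs $(u,u)$, with $u$ a leaf, therefore has $\mathcal K(1)=0$.

Suppose that a $\lambda$-stable $\phi$ has loss less than $1$ at every leaf. We derive a contradiction for large $n$, which proves $\mathcal F(\lambda)\ge M^{-1/p}$.

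**Step 1: A descent that avoids the output.** For $z\in\mathcal Y$, let $e(z)=\{z\}$ if $z$ is a vertex. Otherwise let $e(z)$ consist of the endpoints of the edge containing $z$.

Let $\xi_n$ be the root and choose $z_n\in\phi(\xi_n)$. For $h=n,\dots,1$, choose a child $\xi_{h-1}$ of $\xi_h$ whose subtree avoids $e(z_h)$, and then $z_{h-1}\in\phi(\xi_{h-1})$ within $\lambda$ of $z_h$. Let $z_{-1}$ be the leaf $\xi_0$, which is within $1$ of $z_0$. Joining consecutive points by geodesics gives a $\lambda$-Lipschitz path in $\mathcal Y$, whose parameter $t$ decreases from $n$ to $-1$.

For a leaf $u$, let $H(u)$ be the height above the leaves of the lowest common ancestor of $u$ and $\xi_0$. Then:

* (a) $H(u)\ge h$ for every $u\in e(z_h)$;
* (b) if $H(v)<H(u)$, the edge $uv$ has length $2H(u)$.

**Step 2: A recursion.** The first vertex on the path lies in $e(z_n)$, so its $H$-value is $H_0:=n$. Let $t_0\le n$ be its parameter. Given $H_j>\lambda$, let $v$ be the first vertex on the path with $H(v)<H_j$. It exists because the path ends at $\xi_0$. Put $H_{j+1}=H(v)$, and let $t_{j+1}$ be the parameter at which $v$ is first reached.

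Let $u$ be the last vertex visited before that, and let $t\le t_j$ be the parameter at which the path last leaves it. We have $H(u)\ge H_j$, so (b) gives $t_{j+1}\le t-2H_j/\lambda<t-1$. At the integer parameter $h\in[t-1,t)$, the path is therefore inside the edge $uv$, and (a) gives $H_{j+1}\ge t-1$. With $b_j:=t_j-1$, we obtain
$$b_{j+1}\le\min\{b_j,H_{j+1}\}-2H_j/\lambda.\tag{4}$$

**Step 3: The contradiction.** Fix an integer $J$ with $J(\sqrt{8/\lambda}-1)>1$. Since $b_{j+1}\ge-2$, inequality (4) gives $\min\{b_j,H_{j+1}\}\ge2H_j/\lambda-2$. For large $n$, induction yields $H_j>\lambda$ and $b_j>0$ for all $j\le J$.

Put $q_j=b_j/H_j>0$, so that $q_0\le1$. For $j<J$, dividing (4) by $\min\{b_j,H_{j+1}\}$ gives
$$q_{j+1}\le1-\frac2{\lambda q_j}\le q_j-\big(\sqrt{8/\lambda}-1\big),$$
where the last step is the AM–GM inequality. Hence $q_J<0$, a contradiction. ∎

### 7.3 Proof of Theorem 2.6

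**Step 1: Anchors.** We first replace the samples by anchors, of which only $e^{O(D)}$ matter at each input. Put $\Delta(i,j)=L\,d_{\mathcal X}(x_i,x_j)$ if the inputs have doubling dimension at most $D$, and $\Delta(i,j)=d_{\mathcal Y}(y_i,y_j)$ otherwise.

For each scale $t\in\{0\}\cup\{2^l:l\in\mathbb Z\}$, choose a maximal set of *centers* in $\{i:r_i\le t\}$ with pairwise $\Delta$-distances greater than $t$. Assign each index in $\{i:r_i\le t\}$ to a center within $\Delta$-distance $t$. An *anchor* $a$ is a scale $t$ together with one of its centers. Let $y_a$ be the target of that center, let $\rho_a$ be the minimum of $\rho_i$ over the indices assigned to it, and put
$$u_a(x):=4t+96\,(\rho_a(x)-t)_+\ \ge\ 3t+\rho_a(x).$$
By (1), every assigned index has $d_{\mathcal Y}(y_i,y_a)\le3t$. Using (1) again, for all anchors $a,b$, samples $m$ and inputs $x$,
$$d_{\mathcal Y}(y_a,y_b)\le u_a(x)+u_b(x),\qquad d_{\mathcal Y}(y_a,y_m)\le u_a(x)+\rho_m(x).\tag{5}$$
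Choose a scale $t\in[\rho(x),2\rho(x)]$. An index attaining $\rho(x)$ is assigned to some anchor $a$ of this scale, and that anchor has $u_a(x)=4t\le8\rho(x)$.

Let $\mathcal C(x):=\{a:u_a(x)\le48\rho(x)\}$. An anchor in $\mathcal C(x)$ has $t\le12\rho(x)$ and $\rho(x)\le\rho_a(x)\le t+\rho(x)/2$. Therefore
$$\rho(x)/2\le t\le12\rho(x),\qquad\rho_a(x)\le2t.\tag{6}$$
This leaves at most five scales. Any two indices with $\rho_i(x)\le2t$ are within $\Delta$-distance $4t$. So at scale $t$ the relevant centers have $\Delta$-diameter at most $6t$ and pairwise distances greater than $t$. Three applications of the doubling property give
$$|\mathcal C(x)|\le5\cdot2^{3D}.\tag{7}$$
If $\rho(x)=0$, then $t=0$, and the same argument gives $|\mathcal C(x)|=1$.

**Step 2: Random weights.** Put $\beta=7D$. Let the $E_a$ be independent exponential variables of rate $\beta$, each conditioned to be at most $\ln2$. Define
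$$v_a:=2e^{-E_a}u_a\in[u_a,2u_a],\qquad v:=\min_av_a.$$
These functions are $192L$-Lipschitz, (5) holds with $v_a,v_b$ in place of $u_a,u_b$, and $\rho\le v\le16\rho$. For $\eta\in(0,1]$, let
$$N_\eta(x):=\#\{a:v_a(x)\le(1+2\eta)v(x)\},\qquad q:=(1+2\eta)^{-\beta}.$$
Every anchor with $v_a(x)\le48\rho(x)$ lies in $\mathcal C(x)$. Hence the minimum $v(x)$ is attained, and $N_\eta(x)$ depends only on the weights in $\mathcal C(x)$. We claim that
$$\mathbb P(N_\eta(x)>j)\le2(1-q)^j\qquad(j\ge1).\tag{8}$$

The argument follows [16]. We may assume $\rho(x)>0$ and $|\mathcal C(x)|>j$. The number $N_\eta(x)$ counts those values $E_a-\ln u_a(x)$, $a\in\mathcal C(x)$, that lie within $\ln(1+2\eta)$ of their maximum.

First take unconditioned exponentials. Condition on which $j$ values are largest and on all remaining values. By memorylessness, the amounts by which the top $j$ exceed the next value are independent and stochastically dominate exponentials of rate $\beta$. The count exceeds $j$ only if all these amounts are at most $\ln(1+2\eta)$. This has probability at most $(1-q)^j$.

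By (7), the event that $E_a\le\ln2$ throughout $\mathcal C(x)$ has probability at least $1-5\cdot2^{-4D}\ge\frac12$. Conditioning on it proves (8).

Since $\sum_{j\ge0}(2j+1)(1-q)^j=(2-q)/q^2\le q^{-3}$, it follows that
$$\mathbb EN_\eta(x)^2\le2q^{-3}-1\le q^{-6}\le e^{84\eta D}.\tag{9}$$

**Step 3: The regressor.** Let $\gamma_{ab}:[0,\infty)\to\mathcal Y$ run at unit speed along a geodesic from $y_a$ to $y_b$ and then stay at $y_b$. Put $\Lambda=(2+\eta)/\eta$ and
$$g_a:=(1+\eta)v-v_a,\qquad\tau_{ab}:=\big(\min\{g_a,\ g_b+\eta v\}\big)_+,\qquad z_{ab}:=\gamma_{ab}(\Lambda\tau_{ab}).$$
Define
$$\phi_\eta(x):=\{z_{ab}(x):a,b\text{ anchors},\ g_a(x)\ge0\}.$$
This set is nonempty. If $g_a(x)\ge0$, then $a$ is counted by $N_\eta(x)$. If $b$ is not counted, then $z_{ab}(x)=y_a=z_{aa}(x)$. Hence
$$|\phi_\eta(x)|\le N_\eta(x)^2\le25\cdot2^{6D}.\tag{10}$$

Each $z\in\phi_\eta(x)$ thus lies on a geodesic from some $y_a$ to some $y_b$ with $v_a(x)\le2v(x)$ and $v_b(x)\le3v(x)$. Averaging the triangle inequalities through the two endpoints and using (5),
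$$d_{\mathcal Y}(z,y_m)\le\tfrac12\big(d_{\mathcal Y}(y_a,y_b)+d_{\mathcal Y}(y_a,y_m)+d_{\mathcal Y}(y_b,y_m)\big)\le5v(x)+\rho_m(x)\le81\rho_m(x).$$
By (2), the error of $\phi_\eta$ is at most $81\,\mathcal K(L)$.

**Step 4: Stability.** Let $\delta=192L\,d_{\mathcal X}(x,x')$. Between $x$ and $x'$, each $g_a$ changes by at most $(2+\eta)\delta$, and each $\tau_{ab}$ by at most $(2+2\eta)\delta$. Consider $z_{ab}(x)$ with $g_a(x)\ge0$.

If $g_a(x')\ge0$, then $z_{ab}(x')$ belongs to $\phi_\eta(x')$ and is within $\Lambda(2+2\eta)\delta$ of $z_{ab}(x)$.

Otherwise put $\omega=-g_a(x')>0$, so that $g_a(x)+\omega\le(2+\eta)\delta$. Let $a'$ attain $v(x')$. Then $z_{a'a}(x')\in\phi_\eta(x')$ and $\tau_{a'a}(x')=(\eta v(x')-\omega)_+$. By (5),
$$d_{\mathcal Y}(y_{a'},y_a)\le v(x')+v_a(x')=\Lambda\eta\,v(x')+\omega.$$
So $z_{a'a}(x')$ is within $(1+\Lambda)\omega$ of $y_a$. Since $z_{ab}(x)$ is within $\Lambda g_a(x)$ of $y_a$,
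$$d_{\mathcal Y}(z_{ab}(x),z_{a'a}(x'))\le(1+\Lambda)(2+\eta)\delta=\Lambda(2+2\eta)\delta.$$

In both cases the distance is at most $12\delta/\eta$. Thus $\phi_\eta$ is $(2304/\eta)L$-stable for every choice of the $E_a$ in $[0,\ln2]$. Taking $\eta=2304/s$ and using (9) and (10) proves (i).

**Step 5: A bound at every input.** Suppose $\mathcal X$ has doubling dimension at most $D$, so that $\Delta$ is defined through the inputs. Put $\eta=\max\{9216/s,\,1/D\}\le1$. The regressor $\phi_{\eta/4}$ is $sL$-stable and has one output wherever $\rho=0$.

Let $Z\subset\{\rho>0\}$ be a maximal set whose distinct points satisfy
$$768L\,d_{\mathcal X}(x,x')>\eta\min\{\rho(x),\rho(x')\}.$$
For every $x$ with $\rho(x)>0$ there is $x'\in Z$ with $192L\,d_{\mathcal X}(x,x')\le\eta v(x')/4$. Every anchor counted by $N_{\eta/4}(x)$ then satisfies
$$v_a(x')\le(1+\tfrac98\eta)\,v(x')<(1+2\eta)\,v(x').$$
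For $x'\in Z$, let $B_{x'}$ be the event that more than $j$ anchors satisfy $v_a(x')<(1+2\eta)v(x')$. This event is open and depends only on the weights in $\mathcal C(x')$. By (8), its probability is at most $2e^{-qj}$.

If $\mathcal C(x')$ and $\mathcal C(x'')$ share an anchor of scale $t$, then by (6) both points are within $3t/L$ of the input of its center. So $L\,d_{\mathcal X}(x',x'')\le72\rho(x')$ and $\rho(x'')\ge\rho(x')/24$. By the separation of $Z$ and the doubling property, there are at most $(C/\eta)^D\le(CD)^D$ such $x''\in Z$.

The Lovász local lemma [19] states that finitely many events of probability at most $P$, each mutually independent of all but at most $Q$ of the others, can be avoided simultaneously if $eP(Q+1)\le1$. It applies with $j=\lceil CD\ln(2D)/q\rceil$. The space of weights is compact and the events are open, so some choice of weights avoids every $B_{x'}$. For this choice, (10) gives
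$$|\phi_{\eta/4}(x)|\le j^2\le CD^3e^{28\eta D}\le CD^3e^{CD/s}\qquad\text{for all }x.\qquad∎$$

### 7.4 Proof of Theorem 2.7

**Step 1: The dataset.** Let $\mathcal X=\{-1,1\}^n$ with $d_{\mathcal X}(x,x')=\|x-x'\|_1/n$, and put $\kappa=1/(8A)$. Equip $\mathcal Y=\mathbb R^{\mathcal X}$ with the norm
$$\|\xi\|:=\kappa\|\xi\|_1+\tfrac1n\|T\xi\|_1,\qquad T\xi:=\sum_{w\in\mathcal X}\xi_w\,w\in\mathbb R^n.$$
The dataset consists of the pairs $(e_x,x)$, where $e_x$ is the standard basis vector. For $x\ne x'$ we have $\|e_x-e_{x'}\|=2\kappa+d_{\mathcal X}(x,x')$, so $\mathcal K(1)=2\kappa$.

Let $\phi$ be $(A,s)$-optimal, with a finite average number $\bar k$ of outputs. Its error is at most $\frac14$. By Markov's inequality, the set $G$ of inputs with loss at most $\frac12$ contains at least half of $\mathcal X$.

**Step 2: Accurate outputs put mass on coordinates correlated with the input.** For $x\in G$, choose $\xi^x\in\phi(x)$. From $\|\xi^x-e_x\|\le\frac12$ we get
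$$\|\xi^x\|_1\le5A,\qquad\frac1n\sum_w\xi^x_w\langle w,x\rangle=\frac1n\langle T\xi^x,x\rangle\ge\frac12.$$
Put $\theta=1/(20A)$ and $S_w=\{x:|\langle w,x\rangle|\ge\theta n\}$. Let $f_w(x)=|\xi_w^x|$ for $x\in G\cap S_w$, and $f_w(x)=0$ otherwise. The terms with $x\notin S_w$ contribute at most $5A\theta=\frac14$ to the last sum. Hence
$$\tfrac14\le\sum_wf_w(x)\le5A\qquad(x\in G).$$

**Step 3: Stability preserves this mass at nearby inputs.** Define
$$g_w(x'):=\max\{|\xi_w|:\xi\in\phi(x'),\ \|\xi\|_1\le6A\},$$
with $\max\emptyset=0$. Then $\sum_wg_w(x')\le6A|\phi(x')|$.

Let $x\in G$ and $d_{\mathcal X}(x,x')\le\kappa/(8s)$. By stability, some $\xi\in\phi(x')$ has $\|\xi-\xi^x\|_1\le\frac18$, and in particular $\|\xi\|_1\le6A$. Therefore
$$\sum_w\sqrt{f_w(x)g_w(x')}\ge\sum_w\min\{f_w(x),g_w(x')\}\ge\tfrac14-\tfrac18=\tfrac18.$$

Let $X$ be uniform on $\mathcal X$. Obtain $X'$ by flipping its coordinates independently with probability $\epsilon=\kappa/(32s)$. Given $X$, the expected distance is $2\epsilon$, so $d_{\mathcal X}(X,X')\le\kappa/(8s)$ with probability at least $\frac12$. Consequently,
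$$\sum_w\mathbb E\sqrt{f_w(X)g_w(X')}\ge\tfrac1{32}.\tag{11}$$

**Step 4: Hypercontractivity.** Let $UF(x')=\mathbb E[F(X)\mid X'=x']$ and $\vartheta=1-2\epsilon$. Bonami's inequality [17, Chapter 9] states that $\|UF\|_{L^2}\le\|F\|_{L^{1+\vartheta^2}}$ for the uniform measure.

Hoeffding's inequality gives $\mathbb P(X\in S_w)\le2e^{-\theta^2n/2}$. Moreover, $\frac1{1+\vartheta^2}-\frac12\ge\frac\epsilon2$. For $F$ supported in $S_w$, Hölder's inequality therefore yields
$$\|UF\|_{L^2}\le\mathbb P(X\in S_w)^{\epsilon/2}\|F\|_{L^2}\le2e^{-\epsilon\theta^2n/4}\|F\|_{L^2}.$$
Apply this to $F=\sqrt{f_w}$ in (11), and use the Cauchy–Schwarz inequality twice:
$$\tfrac1{32}\le2e^{-\epsilon\theta^2n/4}\Big(\sum_w\mathbb Ef_w\Big)^{1/2}\Big(\sum_w\mathbb Eg_w\Big)^{1/2}\le2e^{-\epsilon\theta^2n/4}\sqrt{30A^2\bar k}.$$
Since $\epsilon\theta^2/2=1/(204800A^3s)$, the theorem follows with $c=2^{-18}$. ∎

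### 7.5 Proof of Corollary 2.8

Theorem 2.6(i) with $s=C(1+D/\ln k)$ gives the upper bound on average. If $k\ge(CD)^4$, then $CD^3\le k^{3/4}$, and Theorem 2.6(ii) with $s=C(1+4D/\ln k)$ gives at most $k$ outputs everywhere. For both lower bounds, Theorem 2.7 with $n=\lfloor D\rfloor$ gives
$$s\ge\frac{c\,n}{A^3\ln(A^2k/c)}.\qquad∎$$

### 7.6 Proof of Proposition 2.9

**(i)** Following the averaging idea of [12], let $a(x)$ attain $v(x)$ in Section 7.3, with a fixed tie-breaking rule, and put $f(x)=\mathbb E\,y_{a(x)}$. By (5), $\|f(x)-y_m\|\le17\rho_m(x)$, which gives the error bound.

Let $\delta=192L\,d_{\mathcal X}(x,x')$. If $\delta=0$, then $f(x)=f(x')$. In general $v_{a(x')}(x)\le v(x)+2\delta$, so (5) gives
$$\|y_{a(x)}-y_{a(x')}\|\le32\rho(x)+2\delta.$$
If $\delta\ge\rho(x)$, this is at most $34\delta$. If $0<\delta<\rho(x)$, put $\eta=\delta/\rho(x)$. The event $a(x)\ne a(x')$ implies $N_\eta(x)>1$, which by (8) has probability at most $4\beta\eta$. Hence $\|f(x)-f(x')\|\le136\beta\delta$ in all cases. Optimality is Theorem 2.7 with one output.

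**(ii)** For a finite set $S$ in Euclidean space, let $h_S(g)=\max_{z\in S}\langle g,z\rangle$. With $\Gamma$ a standard Gaussian vector, the Steiner point of $S$ is $\operatorname{st}(S)=\mathbb E[\Gamma h_S(\Gamma)]$. Gaussian integration by parts gives $\operatorname{st}(S)=\mathbb E\nabla h_S(\Gamma)\in\operatorname{conv}S$. So replacing $S$ by $\operatorname{st}(S)$ does not increase the loss.

Let $|S|,|S'|\le k$. Then $|h_S(\Gamma)-h_{S'}(\Gamma)|$ is bounded by a maximum of at most $2k$ variables $|\langle\Gamma,z-z'\rangle|$ with $\|z-z'\|_2\le d^H_{\mathcal Y}(S,S')$. The Cauchy–Schwarz inequality and the Gaussian tail bound give
$$\|\operatorname{st}(S)-\operatorname{st}(S')\|_2\le\big(\mathbb E|h_S(\Gamma)-h_{S'}(\Gamma)|^2\big)^{1/2}\le C\sqrt{\ln(2k)}\;d^H_{\mathcal Y}(S,S').\tag{12}$$
By (10) and (12), the map $\operatorname{st}\circ\,\phi_1$ proves the upper bound.

For the lower bound, take $\mathcal X$ from Section 7.4, targets $y_x=x/\sqrt n$ and level $L=A$. Since
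$$\|y_x-y_{x'}\|_2=\sqrt{2d_{\mathcal X}(x,x')}\le A\,d_{\mathcal X}(x,x')+\tfrac1{2A},$$
we have $\mathcal K(A)\le1/(2A)$. Let $\phi$ be $(A,s)$-optimal with at most $k$ outputs. Then $f=\operatorname{st}\circ\,\phi$ has mean error at most $\frac12$ and Lipschitz constant $L_f\le CAs\sqrt{\ln(2k)}$.

Let $X$ be uniform, and let $X^{(j)}$ be $X$ with coordinate $j$ flipped. The Poincaré inequality on the cube [17, Chapter 2], applied to each coordinate of $f$, gives
$$\mathbb E\|f(X)-\mathbb Ef\|_2^2\le\tfrac14\sum_{j=1}^n\mathbb E\|f(X)-f(X^{(j)})\|_2^2\le L_f^2/n.$$
Because $y_{-x}=-y_x$ and $\|y_x\|_2=1$,
$$1\le\mathbb E\|y_X-\mathbb Ef\|_2\le\tfrac12+L_f/\sqrt n.$$
This proves the claim.

**(iii)** Let $\mathcal X$ be the closed unit disc and $\mathcal Y$ the unit circle with arc length. Take $x_m=y_m=e^{2\pi im/M}$ and $L=\pi/2$. Then $\mathcal K(L)=0$, so an $(A,s)$-optimal single-valued $f$ interpolates the data.

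If $s<M/\pi$, then $f$ maps each boundary arc between consecutive inputs to a path of length less than $\pi$. The argument increases by exactly $2\pi/M$ along that path. So $f$ has degree one on the boundary, which is impossible for a continuous map from the disc to the circle. ∎

### 7.7 Proof of Proposition 2.10

For every $L$-stable $\phi$, Theorem 2.5 gives $\mathcal K(\mathcal D_{2M},L)^p\le2^p\mathcal L(\mathcal D_{2M},\phi,p)^p$. Taking expectations and then the infimum over $\phi$ proves the first inequality.

Run Algorithm 1 with a fixed deterministic solver, so that the radii are measurable. Let $\pi$ attain the minimum in the definition of $\overline W$. By (3) and the definition of the conflicts,
$$d^H_{\mathcal Y}(\{y_{M+m}\},\Phi(x_{M+m}))\le c_{M+m,\pi(m)}+6r_{\pi(m)}+7L\,d_{\mathcal X}(x_{M+m},x_{\pi(m)}).\tag{13}$$
The permutation that exchanges $M+m$ with $\pi(m)$ for every $m$ shows that
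$$\frac1M\sum_mc_{M+m,\pi(m)}^p\le\mathcal K(\mathcal D_{2M},L)^p.$$
Extending permutations of the first half by the identity and using (2) gives
$$\frac1M\sum_mr_m^p=\tfrac12\mathcal K(\mathcal D_M,L)^p\le\mathcal K(\mathcal D_{2M},L)^p.$$

The second half of the sample is independent of $\Phi$. Hence the $p$-th power of the left side of (13), averaged over $m$, has expectation $\mathbb E\,\mathcal L(\mu,\Phi,p)^p$. Minkowski's inequality bounds its $p$-th root by $7\overline{\mathcal K}+7L\overline W$. Finally, every realization of $\Phi$ is $8L$-stable, so $\mathcal F_\mu(8L)\le\mathcal L(\mu,\Phi,p)$. ∎
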